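# Adaptive Stochastic Localization, Water-Filling, and a Sharp Threshold for Pure Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic localization proves functional inequalities by observing a sample through Gaussian noise while the posterior covariance stays bounded. Huang, Mohanty, Rajaraman and Wu used isotropic observations to analyze simulated annealing for spherical spin glasses up to an inverse temperature $\beta_{\rm SL}$, short of the shattering threshold $\beta_{\rm sh}$. Their framework permits arbitrary driving matrices.

We determine exactly how far this freedom extends the covariance bound for the pure $p$-spin model, $p\ge3$. The answer is a new threshold $\beta_*$, defined by a recursion from free probability, which lies strictly between $\beta_{\rm SL}$ and $\beta_{\rm sh}$, uniformly in $p$. In the replica symmetric phase above $\beta_*$, no scheme of total precision at most $e^{\sqrt N}$ localizes the Gibbs measure with covariance below $N^{1/16}$, however it depends on the Hamiltonian and on past observations. Below $\beta_*$, we construct a scheme whose covariance is bounded in probability along the entire path.

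## 1 Introduction

One way to study a distribution $\mu$ on $\mathbb R^N$ is to draw $x\sim\mu$ and reveal it gradually. In *stochastic localization* [Eld13], one observes
$$dy_t=S_tx\,dt+S_t^{1/2}dB_t,\tag{1}$$
where $B$ is a Brownian motion and $S_t^{1/2}$ is the *driving matrix*. With $\Sigma_t=\int_0^tS_s\,ds$ denoting the total precision, the posterior is
$$\mu_t(d\sigma)\propto e^{\langle y_t,\sigma\rangle-\frac12\langle\sigma,\Sigma_t\sigma\rangle}\mu(d\sigma).$$
If $\Gamma_t=\operatorname{Cov}(\mu_t)$ stays bounded until $\mu_t$ is concentrated, functional inequalities pass from $\mu_t$ back to $\mu$ [CE22].

**Spherical spin glasses.** Fix $p\ge3$ and let $G$ be a $p$-tensor of independent standard Gaussians. Set
$$H(\sigma)=\beta N^{-(p-1)/2}\langle G,\sigma^{\otimes p}\rangle,\qquad \mu=Z^{-1}e^{H}\rho,\qquad \xi(q)=\beta^2q^p,$$
where $\rho$ is uniform on $\sqrt N\,\mathbb S^{N-1}$. The thresholds $\beta_{\rm SL}<\beta_{\rm sh}<\beta_c$ are the suprema of those $\beta$ for which, respectively,
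$$\xi''(q)<\frac1{(1-q)^2},\qquad \xi'(q)<\frac q{1-q},\qquad \xi(q)+q+\log(1-q)<0$$
holds throughout $(0,1)$.

Huang, Mohanty, Rajaraman and Wu [HMRW24] showed that covariance bounds along typical localization paths give weak Poincaré inequalities, and hence guarantees for simulated annealing. They proved such bounds for $S_t=I$ and $\beta<\beta_{\rm SL}$. They describe $\beta_{\rm SL}$ as a barrier for the technique and ask whether annealing reaches $\beta_{\rm sh}$.

**Adaptive localization.** The evidence for that barrier concerns observations chosen independently of the disorder. The local-to-global lemma of [HMRW24, Section 6] has no such restriction. Since localization is only a proof device there, $S_t$ need not even be efficiently computable.

We call (1) *adaptive* when $S_t\succeq0$ is any predictable function of $G$, the past of $y$, and independent randomness. Our main result finds the limit of all such schemes.

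**Theorem 1.1** (Informal; see Theorems 5.1 and 6.1). *For each $p\ge3$, the threshold $\beta_*$ defined below has these properties.*

1. *If $\beta_*<\beta<\beta_c$, every adaptive localization of total precision at most $e^{\sqrt N}$, stopped when $\|\Gamma_t\|$ reaches $N^{1/16}$, leaves a constant fraction of the variance of $\mu$ unexplained.*
2. *If $\beta<\beta_*$, some adaptive localization with $cI\preceq S_t\preceq CI$ has $\sup_{t\ge0}\|\Gamma_t\|$ bounded in probability.*

**Remark 1.2.** Suppose the hypotheses of the local-to-global lemma hold with constant parameters and errors at most $N^{-2}$. That is, $\|S_t^{1/2}\Gamma_tS_t^{1/2}\|\le K$ on $[0,T]$, and $\mu_T$ satisfies a weak Poincaré inequality. Then $e^{Kt}\Gamma_t$ is a submartingale until the first bound fails, and $\|\Gamma_T\|=O(1)$. By Doob's inequality, $\sup_{t\le T}\|\Gamma_t\|=O(1)$ with high probability. So in the setting of part 1, such a scheme cannot make $\operatorname{Tr}\Gamma_T/N$ small.

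This limits the proof method; it does not say that annealing fails. Conversely, the failure probability in part 2 is an arbitrarily small constant, which is too large to give an annealing guarantee through that lemma.

### 1.1 The threshold

Write $P\boxplus\mathrm{sc}(\delta)$ for the free convolution of the law of $P$ with the centered semicircle law of variance $\delta$. For $n\in\mathbb N$, put $q_k=k/n$, $g_k=1-q_k$ and $\delta_k=\xi''(q_{k+1})-\xi''(q_k)$. The *water-filling recursion* starts from $P_0=X_0=w_0=1$ and sets
$$X_{k+1}=P_k\boxplus\mathrm{sc}(\delta_k)+g_k\delta_k,\qquad P_{k+1}=\max(X_{k+1},w_{k+1}),\tag{2}$$
where the level $w_{k+1}>0$ is chosen so that $\mathbb EP_{k+1}^{-1}=g_{k+1}$.

**Definition 1.3.** Call $\beta$ *feasible* if for every $\bar q<1$ there is $w>0$ such that, for infinitely many $n$, the recursion runs with $w_k\ge w$ for all $k\le\bar qn$. Let $\beta_*$ be the supremum of the feasible $\beta$.

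**Theorem 1.4.** *There is an absolute $\varepsilon>0$ such that for all $p\ge3$,*
$$(1+\varepsilon)\beta_{\rm SL}\le\beta_*\le(1-\varepsilon)\beta_{\rm sh}.$$
*Every feasible $\beta$ satisfies*
$$\xi'(q')-\xi'(q)-(q'-q)\xi''(q)\le\frac1{1-q'}-\frac1{1-q}\qquad(0\le q<q'<1).\tag{3}$$
*In particular, $\limsup_{p\to\infty}\beta_*\le1.525$.*

For comparison, $\beta_{\rm SL}\to e/2\approx1.359$ and $\beta_{\rm sh}\to\sqrt e\approx1.649$. Without its $\xi''$ term, (3) says $\beta\le\beta_{\rm SL}$. At $q=0$ it says $\beta\le\beta_{\rm sh}$.

### 1.2 Related work

**Barriers.** Ghio, Dandi, Krzakala and Zdeborová [GDKZ23] predicted the phase transition along the isotropic path. The closest earlier theorem is due to Huang, Montanari and Pham [HMP24]. They sample up to $\beta_{\rm SL}$ and prove it optimal for algorithmic localization with a class of side channels fixed independently of the disorder. Recent work [DHMR26] still records $\beta_{\rm SL}$ as the limit of that approach. Our lower bound concerns linear observations, but allows arbitrary dependence on the disorder and applies to the exact posterior.

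**Disorder-dependent schemes.** Driving matrices that cancel a quadratic interaction are used for Ising models in [EKZ22, CE22, AKV24]. Subag [Sub21] follows top Hessian eigenvectors to optimize spherical spin glasses. For the Sherrington–Kirkpatrick model, Davies, Lee, Sandhu and Shi [DLSS26a, DLSS26b] approximate isotropic localization within bounded relative entropy, using Hessian dynamics and a TAP free energy weight. Our construction draws on all three ideas.

### 1.3 Open problems

**Problem 1.5.** Can $N^{1/16}$ be improved to $\Omega(N)$?

**Problem 1.6.** What is the corresponding threshold for Ising $p$-spin models?

### 1.4 Organization

Section 2 outlines the argument and Section 3 collects tools. Section 4 studies the recursion and proves Theorem 1.4. Sections 5 and 6 prove the two halves of Theorem 1.1.

## 2 Technical overview

Let $\lambda(q)=1+\xi'(q)+(1-q)\xi''(q)$, so that $d\lambda=(1-q)\,d\xi''$. For a posterior with mean $m$ and $q=|m|^2/N$, the TAP heuristic predicts
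$$\Gamma^{-1}\approx\Sigma+\lambda(q)-\nabla^2H(m).$$
As $q$ grows, the Hessian receives fresh semicircular noise. The observer can only raise eigenvalues, and must keep $\operatorname{Tr}\Gamma=(1-q)N$. Recursion (2) describes an observer who always raises the lowest ones. We prove that this is optimal in the convex order.

**Why every scheme obeys the prediction.** An arbitrary adaptive scheme destroys the Gaussian structure of the disorder, so we condition on $G$ and argue deterministically. The fluctuations of $\Gamma_t$ determine both the energy and the entropy of $\mu$. Completing a square shows that the free energy falls short of $N\xi(1)/2$ by the squared distance between these fluctuations and their predicted values. Below $\beta_c$, this shortfall is $o(N)$.

**Why the prediction can be attained.** We run water-filling on an extended Kalman filter. Its log-likelihood ratio against a planted model is an $O(1)$-Lipschitz functional of Gaussian variables, up to controlled errors. An entropy interpolation shows that the two laws are within bounded relative entropy, which bounds the true covariance.

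## 3 Preliminaries

**Notation.**

- $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\operatorname{tr}=\operatorname{Tr}/N$.
- At a point $m$, we write $\hat q=|m|^2/N$, $A=\nabla^2H$, $\mathsf T=\nabla^3H$ and $\mathsf U=\nabla^4H$. Square brackets denote contraction.
- For symmetric $F,F'$, let $\mathcal W(F,F')_{ij}=\operatorname{Tr}(F\,\mathsf T[e_i]\,F'\,\mathsf T[e_j])$.
- Constants in $O(\cdot)$ and $\lesssim$ may depend on every fixed parameter, but not on $N$.

**Fact 3.1** ([HMRW24, Sections 7 and 8]; see also [HMP24]). *Let $\beta<\beta_c$. With probability $1-o(1)$, we have $\|\mathbb E_\mu\sigma\sigma^\top\|=O(1)$ and $|\log Z-N\xi(1)/2|\le\sqrt N$. The law of $G$ is contiguous to the planted law of $G+\beta N^{-(p-1)/2}\sigma^{\otimes p}$, where $\sigma\sim\rho$.*

### 3.1 Free convolution

We identify real random variables with their laws and write $\succeq$ for stochastic domination. For $P\ge w>0$, let $\varphi_P(z)=\mathbb E(P+z)^{-1}$, with inverse function $\psi_P$. We call $\varphi_P(0)$ the *mass* of $P$. Since $\varphi_P^2\le-\varphi_P'\le(w+z)^{-2}$,
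$$(w+\psi_P(u))^2\le-\psi_P'(u)\le u^{-2}.\tag{4}$$

We use the following standard facts (see [Bia97]). The maps $P\mapsto P\boxplus\mathrm{sc}(\delta)$ form a semigroup and preserve $\succeq$. The moments $M_j$ solve $\partial_\delta M_j=\frac j2\sum_{a+b=j-2}M_aM_b$. If $P\ge w$, $\delta\le w^2/16$, $a\ge0$ and $X=P\boxplus\mathrm{sc}(\delta)+a$, then $X\ge w/2$ and
$$\varphi_X(z)=\varphi_P\big(z+a-\delta\varphi_X(z)\big)\qquad(z\ge0).\tag{5}$$
For $P$ of mass $g$, put $\mathsf N_\delta P=P\boxplus\mathrm{sc}(\delta)+g\delta$. By (5), this also has mass $g$, and
$$\psi_{\mathsf N_\delta P}(u)=\psi_P(u)-(g-u)\delta\qquad(0<u\le g).\tag{6}$$
We allow $P$ to take the value $+\infty$, by truncating and passing to the limit. This is harmless because $(c^{-1}+b)^{-1}=(1+cb)^{-1}c$ is norm-continuous in the operator $c$ when $\|c\|\|b\|<1$.

### 3.2 Regularity of the Hamiltonian

**Lemma 3.2.** *There is a set $\mathcal G_0$ of probability $1-e^{-\Omega(N)}$ such that, for all $G$ within Euclidean distance $O(\sqrt N)$ of $\mathcal G_0$, all $|m|\le2\sqrt N$, and all symmetric $F,F'$,*
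$$\|\nabla^kH\|_{\rm inj}\lesssim N^{1-k/2},\qquad \|\mathsf U[F]\|_F\lesssim N^{-1/2}\|F\|_F,$$
$$\|\mathcal W(F,F')-\xi'''(\hat q)\operatorname{tr}F\operatorname{tr}F'\cdot I\|_F\lesssim\|F\|\|F'\|.$$
*Differences between two such pairs $(G,m)$ and $(G',m')$ obey the same bounds with an extra factor $(|G-G'|+|m-m'|)/\sqrt N$.*

In particular, $\|\mathsf T[v]\|\lesssim|v|/\sqrt N$, $\|\mathsf T[v]\|_F\lesssim|v|$ and $|\mathsf T[F]|\lesssim\|F\|_F$.

*Proof.* Work on $|m|\le3\sqrt N$. The first bound follows from the standard estimate $\|G\|_{\rm inj}=O(\sqrt N)$. For the second, $\langle\mathsf U,F\otimes F'\rangle$ is Gaussian with variance $O(N^{-3})$ when $\|F\|_F,\|F'\|_F\le1$.

For the third, take $\|X\|_F,\|F\|,\|F'\|\le1$ and consider
$$\langle X,\mathcal W(F,F')\rangle=\langle\mathsf T,(X\otimes F\otimes F')\mathsf T\rangle.$$
The linear map $G\mapsto\mathsf T$ has norm $O(1/N)$. So this quadratic form in $G$ has operator norm $O(N^{-2})$ and Frobenius norm $O(N^{-1})$. By the Hanson–Wright inequality, it deviates from its mean by $L\ge1$ with probability at most $2e^{-cLN^2}$.

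To find the mean, differentiate the covariance $N\xi(\langle m,m'\rangle/N)$. The result is $N^{-2}$ times a bounded combination of products of traces, in which $X,F,F'$ are linked by $I$ or $mm^\top/N$. A trace containing $mm^\top/N$ is $O(1)$, one containing $X$ is $O(\sqrt N)$, and any other is $O(N)$. Hence every term except $\xi'''(\hat q)\operatorname{Tr}X\operatorname{tr}F\operatorname{tr}F'$ is $O(1)$.

Now take a union bound over constant-mesh nets for the matrices, of size $e^{O(N^2)}$, and a polynomial-mesh net for $m$. Multilinearity extends the bounds to all matrices.

Changing $G$ by $\Delta G$ changes $\nabla^kH$ by $O(N^{(1-k)/2}|\Delta G|)$ in Frobenius norm, which gives the assertions about $G$. All three expressions are polynomials of bounded degree in $m$. Markov's polynomial inequality along lines gives the difference bounds on $|m|\le2\sqrt N$. ∎

Suppose $m_t$ is a martingale with covariation $Q_t\,dt$, and put $q(t)=\int_0^t\operatorname{tr}Q$. For $X_t=X_s-(A_t-A_s)$, Itô's formula gives
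$$d\operatorname{tr}X^j=-\frac jN\langle\mathsf T[X^{j-1}],dm\rangle+\frac j{2N}\Big\langle\sum_{a+b=j-2}\mathcal W(X^a,X^b)-\mathsf U[X^{j-1}],\,Q\Big\rangle dt.\tag{7}$$
If $\hat q=q+o(1)$ and only the scalar part of $\mathcal W$ contributes, these are the moment equations of free convolution. The spectral law of $X_t$ is then asymptotic to that of $X_s$ convolved with $\mathrm{sc}(\xi''(q(t))-\xi''(q(s)))$. We check these conditions each time we use (7).

## 4 Water-filling

A *chain with floor $w$* and variances $\delta_k\le w^2/16$ is a sequence $P_k'\ge w$ with $P_{k+1}'\succeq\mathsf N_{\delta_k}P_k'$. Its masses $g_k$ are nonincreasing. Recursion (2) makes sense for these masses and variances, starting from $P_0=1/g_0$. We write $\le_{\rm cx}$ for the convex order.

### 4.1 Optimality

**Lemma 4.1.** *Given a chain $(P_k')$ with floor $w$ and positive masses, water-filling with the same masses and variances satisfies $1/P_k\le_{\rm cx}1/P_k'$. In particular, $P_k\ge w$.*

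*Proof.* We first show that $1/P\le_{\rm cx}1/P'$ implies $1/\mathsf N_\delta P\le_{\rm cx}1/\mathsf N_\delta P'$. Add a small constant to both reciprocals, average their quantile functions over $d$ equal blocks, and perturb both in the same way. This reduces the claim to empirical laws of strictly decreasing positive vectors $c,c'\in\mathbb R^d$, with $c$ majorized by $c'$. Evolve both by
$$\dot c_i=\frac1d\sum_{j\ne i}\frac{c_i^2c_j^2}{c_i-c_j}.$$
This conserves $\sum c_i$. The points $x_i=1/c_i$ solve $\dot x_i=\frac1d\sum_{j\ne i}\big[(x_i-x_j)^{-1}+c_j\big]$, so they never collide. Pure repulsion started from a single point is solved by rescaled Hermite zeros, and comparison with it gives $x_i(t)\ge\min_jx_j(0)-2\sqrt t$. The moments of the $x_i$ solve the moment equations of $\mathsf N_t$ up to $O(1/d)$. It therefore suffices to show that the flow preserves majorization.

We have
$$\frac d{dt}\sum_{i\le k}c_i=\frac1d\sum_{i\le k<j}\frac{c_i^2c_j^2}{c_i-c_j},$$
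and $a^2b^2/(a-b)$ is convex in each variable on $a>b>0$. Suppose majorization holds with equality in the $k$th partial sum. Then it holds separately for the first $k$ and the last $d-k$ coordinates, and $c_k\ge c_k'>c_{k+1}'\ge c_{k+1}$. Karamata's inequality, applied to each block in turn, shows that the derivative is at least as large for $c'$. By Nagumo's invariance theorem, majorization persists.

Now induct on $k$. Put $X'=\mathsf N_{\delta_k}P_k'$. For $a\le1/w_{k+1}$,
$$\mathbb E\min(P_{k+1}^{-1},a)=\mathbb E\min(X_{k+1}^{-1},a)\ge\mathbb E\min(1/X',a)\ge\mathbb E\min(1/P_{k+1}',a).$$
For larger $a$, the left side equals the common mean $g_{k+1}$. These inequalities characterize the convex order. ∎

**Lemma 4.2.** *Consider a water-filling chain, and let $\vartheta^2=\sum_j\delta_j$. For $0<s<1$ and $0<u\le sg_k$,*
$$\psi_{P_k}(u)\ge\psi_{X_k}\big(u+s^2(g_{k-1}-g_k)\big).\tag{8}$$
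*Moreover, $P_k\ge1/g_k-6\vartheta$.*

*Proof.* Put $z=\psi_{P_k}(u)$. Since $P_k\ge w_k$, we have $w_k/(w_k+z)\le u/g_k\le s$. Therefore
$$\varphi_{X_k}(z)-u=\mathbb E\frac{(w_k-X_k)_+}{(X_k+z)(w_k+z)}\le s^2\,\mathbb E\frac{(w_k-X_k)_+}{X_kw_k}=s^2(g_{k-1}-g_k),$$
which is (8).

Let $b_k=\max_{i\le k}\big(w_i+\sum_{i\le j<k}g_j\delta_j\big)$, with $w_0=P_0$. Monotonicity gives $P_k\ge b_k-2\vartheta$, and induction gives $P_k\preceq b_k+2\vartheta+\mathrm{sc}(\sum_{j<k}\delta_j)$. So the support of $P_k$ has diameter at most $6\vartheta$, and its maximum is at least $1/g_k$. ∎

### 4.2 Trading temperature for slack

Replacing $P$ by $s(P+z)$ multiplies all variances by $s^2$, which corresponds to replacing $\beta$ by $s\beta$. By (8), this also creates slack. We use it once for each half of the main theorem.

**Lemma 4.3.** *Fix $s,\bar q\in(0,1)$ and $\zeta>0$, and put $\varepsilon=(1-s)(1-\bar q)/2$. Suppose that for every $\varepsilon'>0$ and all large $n'$ there is a chain $(P_k')_{k\le\bar qn'}$ with variances $\xi''(\frac{k+1}{n'})-\xi''(\frac k{n'})$ and*
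$$|g_k-(1-k/n')|\le\varepsilon',\qquad\varphi_{P_k'}(\zeta)\ge g_k-\varepsilon.$$
*Its floor may depend on $\varepsilon'$. Then for all large $n$, recursion (2) at $s\beta$ has $w_k\ge s\zeta/2$ for $k\le\bar qn$.*

*Proof.* By Lemma 4.1 and concavity of $c/(1+\zeta c)$, we may take the chain to be water-filling. For small $\varepsilon'$, we then have $z_k:=\psi_{P_k}(sg_k)\ge\zeta$. Applying (8), (6) and (4) gives
$$z_{k+1}\ge z_k+s(1-s)\zeta^2(g_k-g_{k+1})-(g_k-sg_{k+1})\delta_k.$$
So $\hat P_k=s(P_k+z_k)$ has mass $g_k$ and floor $s\zeta$. With $c=s^2(1-s)\zeta^2$,
$$\hat P_{k+1}\succeq\hat P_k\boxplus\mathrm{sc}(s^2\delta_k)+s^2g_{k+1}\delta_k+c(g_k-g_{k+1}).$$
Take $n'$ divisible by $n$ and compose these inequalities over each interval $[j/n,(j+1)/n]$. Shift the endpoint variables so that their masses are exactly $1-j/n$. By (4), these shifts are $O(\varepsilon')$.

The total shift on each interval exceeds the one required of a chain at $s\beta$ by at least $c/n-O(n^{-2})-O(\varepsilon')$. This is positive for large $n$ and $\varepsilon'\ll1/n$. Lemma 4.1 finishes the proof. ∎

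**Lemma 4.4.** *Let $\beta<\beta_*$ and $L>0$. There are $w\in(0,1]$ and $C$ such that the following holds for infinitely many $n$. There exist $\ell<n$, bounded variables $\hat X_0=1,\dots,\hat X_\ell$ of masses $1-q_k$, and functions $f_k(x)=(\hat w_k-x)_++\alpha_k$, with*
$$\alpha_k>0,\qquad\hat w_k\ge w,\qquad\hat w_{\ell-1}\ge L,\qquad\mathbb Ef_k(\hat X_k)\le C/n,$$
$$\hat X_{k+1}=\big(\hat X_k+f_k(\hat X_k)\big)\boxplus\mathrm{sc}\big(\xi''(q_{k+1})-\xi''(q_k)\big)+\lambda(q_{k+1})-\lambda(q_k).\tag{9}$$

*Proof.* Choose $s<1$ with $\beta/s$ feasible, and run (2) at $\beta/s$ up to $\ell=\lfloor\bar qn\rfloor$. Set
$$z_k=\psi_{X_k}(sg_k),\qquad\hat X_k=s(X_k+z_k),\qquad\hat w_k=s(w_k+z_k).$$
By (6), equation (9) holds with
$$\alpha_k=s\big[\psi_{P_k}(sg_{k+1})-\psi_{X_k}(sg_k)\big]+s^2g_{k+1}\delta_k-\big(\lambda(q_{k+1})-\lambda(q_k)\big).$$
The terms outside the bracket sum to $O(n^{-2})$. By (8), (4) and $\psi_{P_k}\le\psi_{X_k}$, the bracket is $\Theta(1/n)$. Also $\mathbb E(w_k-X_k)_+\le w_k^2/n\le1/(g_k^2n)$. Finally, Lemma 4.2 gives $\hat w_{\ell-1}\ge L$ if $\bar q$ is close enough to $1$. ∎

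### 4.3 Locating the threshold

*Proof of Theorem 1.4.* **Upper bound.** Let $\beta$ be feasible, and take grid points $q_k\to q$ and $q_l\to q'$. Sum (6) from $k$ to $l$ at $u=g_l$, using $\psi_{P_i}\le\psi_{X_i}$ and $\psi_{P_l}(g_l)=0$. This gives
$$\xi'(q')-\xi'(q)-(q'-q)\xi''(q)\le\psi_{P_k}(1-q')+o(1).\tag{10}$$
Jensen's inequality gives $\psi_{P_k}(u)\le1/u-1/g_k$. This proves (3), and hence $\beta\le\beta_{\rm sh}$. Taking $q=1-6.2/p$ and $q'=1-1.2/p$ yields
$$\limsup_{p\to\infty}\beta_*^2\le\frac{1/1.2-1/6.2}{e^{-1.2}(1-6e^{-5})}<1.525^2.$$

It remains to prove $\beta_*<\beta_{\rm sh}$ for each fixed $p$. Let $\Upsilon(q)=q/(1-q)-\xi'(q)$. At $\beta_{\rm sh}$, its only zero in $(0,1)$ is $q'=\frac{p-2}{p-1}$. Fix a small $q>0$ so that $P^\circ=\lambda(q)+\mathrm{sc}(\xi''(q))\ge1/2$ for all $\beta\le\beta_{\rm sh}$. Below, $c>0$ depends only on $p$, and we suppress vanishing grid errors.

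Monotonicity gives $P_k\succeq P^\circ$, and $\psi_{P^\circ}(u)=1/u-\lambda(q)+u\xi''(q)$. Thus $\psi_{P^\circ}(1-q)=\Upsilon(q)\ge c$, so the mass of $P^\circ$ exceeds that of $P_k$ by at least $c$. Under a monotone coupling,
$$\frac1{P^\circ+z}-\frac1{P_k+z}\ge\frac1{(1+2z)^2}\Big(\frac1{P^\circ}-\frac1{P_k}\Big).$$
Hence $\psi_{P_k}(1-q')\le\psi_{P^\circ}(1-q')-c$. Substituting into (10) gives $\Upsilon(q')\ge c$, which keeps $\beta$ away from $\beta_{\rm sh}$.

**Lower bound.** Let $b\ge0$ be smooth with compact support in $(0,1)$. Solve $v'=\xi'''-2bv$ with $v(0)=0$, and write $g=1-q$. Suppose that
$$\sup_q\,g\sqrt v\,(1+2bg)<1.\tag{11}$$
Then $P'(q)=\mathrm{sc}(v)+1/g+vg$ has mass $g$ and a positive floor. Compare $P'(q_{k+1})$ with $\mathsf N_{\delta_k}P'(q_k)$. Up to $O(n^{-2})$, the center is larger by $(g^{-2}-v-2bvg)/n$ and the radius is smaller by $2b\sqrt v/n$. By (11), the first quantity exceeds the second. So these variables form a chain, and $\beta$ is feasible by Lemma 4.1.

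Put $y=pg/2$. At $\beta_{\rm SL}$,
$$g^2\xi''=y^2\Big(1-\frac{2(y-1)}{p-2}\Big)^{p-2}\le y^2e^{-2(y-1)}\le1.$$
Take $b=b_0(y)/(200g)$, where $0\le b_0\le1$ is a fixed nonzero bump function supported in $[1.2,1.4]$. For $y\ge1.2$, the expression in (11) is at most $1.01\cdot1.2e^{-0.2}<0.993$. For $y\le1.2$, we have $b=0$ and
$$v(q)\le\xi''(q)-c\,\xi''(1-2.8/p)\le(1-c')\xi''(q),$$
with absolute $c,c'>0$. Since $\sqrt v$ is proportional to $\beta$, condition (11) persists at $(1+\varepsilon)\beta_{\rm SL}$. ∎

## 5 A lower bound for every adaptive localization

**Theorem 5.1.** *Let $p\ge3$ and $\beta_*<\beta<\beta_c$. There is $\delta>0$ such that the following holds with probability $1-o(1)$ over $G$. For every adaptive localization and every horizon $T$ with $\|\Sigma_T\|\le e^{\sqrt N}$ almost surely,*
$$\mathbb E[\operatorname{Tr}\Gamma_\tau\mid G]\ge\delta N,\qquad\tau=T\wedge\inf\{t:\|\Gamma_t\|\ge N^{1/16}\}.$$

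Put $K=N^{1/16}$. If the theorem fails, then along a subsequence there are tensors $G\in\mathcal G_0$ satisfying the estimates of Fact 3.1, and schemes with $\mathbb E\operatorname{tr}\Gamma_\tau\to0$. Fix these for the rest of the section.

Let $m_t$ be the mean of $\mu_t$. By the standard localization equations [CE22], $m$ is a martingale with covariation $Q\,dt$, where $Q=\Gamma S\Gamma$. Also $d\Gamma=dM-Q\,dt$ for a matrix martingale $M$, and $\mathrm{KL}(\mu_t\|\mu)$ has drift $\frac12\operatorname{Tr}(\Gamma S)$. We use the clock $q(t)=\int_0^t\operatorname{tr}Q$. We stop at $\tau$, or earlier if $q$ reaches $1$.

For $z>0$, define the regularized covariance and the mass it discards:
$$R=(I+z\Gamma)^{-1},\qquad V=\Gamma R,\qquad h(z)=\operatorname{tr}\Gamma-\operatorname{tr}V=\operatorname{tr}(z\Gamma^2R).$$

**Lemma 5.2.** *For fixed $\varepsilon,z>0$, we have $\Pr[\sup_th_t(z)\ge\varepsilon]\le C_\varepsilon z+o(1)$.*

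**Lemma 5.3.** *Fix $z>0$ and $0\le q_0<q_1<1$, with $q_1-q_0$ small in terms of $z$. With probability $1-o(1)$ the clock reaches $q_1$. Let $1/P_i'$ have the spectral law of $V$ at clock value $q_i$. Then $1/P_1'$ is within $o(1)$, weakly and in probability, of a law stochastically dominated by*
$$\Big(P_0'\boxplus\mathrm{sc}\big(\xi''(q_1)-\xi''(q_0)\big)+\lambda(q_1)-\lambda(q_0)\Big)^{-1}.$$

We first deduce the theorem.

*Proof of Theorem 5.1.* Fix $s,\bar q,\varepsilon$ as in Lemma 4.3. Choose $\zeta$ with $2C_\varepsilon\zeta\le1/4$. Given $\varepsilon'$, choose $z\le\zeta$ with $C_{\varepsilon'}z\le1/4$. With probability at least $1/2-o(1)$, both $h(2\zeta)\le\varepsilon$ and $h(z)\le\varepsilon'$ hold throughout.

For large fixed $n'$, select for each $N$ such a path on which Lemma 5.3 holds at every step of the grid $k/n'\le\bar q$. We may also require $\operatorname{tr}\Gamma=1-q+o(1)$, by (13) below. Pass to limiting laws $P_k'\ge z$, with masses $g_k$.

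By Jensen's inequality, $g_k\le\big((1-k/n')^{-1}+z\big)^{-1}$. This is at most $1-(k+1)/n'$ for large $n'$. So each increment of $\lambda$ is at least $g_k\delta_k$, and $(P_k')$ is a chain. The two bounds on $h$ give the hypotheses of Lemma 4.3. Thus $s\beta$ is feasible for every $s<1$, contradicting $\beta>\beta_*$. ∎

### 5.1 Averaging along the path

At any instant, $Q$ may align with the error terms in Lemma 3.2. The covariance bound prevents this from persisting.

Call a continuous adapted process $X$ *tame* if $\mathbb E\sum_i\|X_{t_{i+1}}-X_{t_i}\|_F^2\lesssim KN$ for all increasing sequences of stopping times. The processes $m$ and $\sqrt Nq$ are tame, as are $O(1)$-Lipschitz functions of tame processes.

So is $\Gamma$. Indeed, Itô's formula for $\operatorname{Tr}\Gamma^2$ gives $\mathbb E\int\|dM\|_F^2\le3KN$, and over any interval,
$$\|\Delta\Gamma\|_F^2\le\|\Delta M\|_F^2+2K\int\operatorname{Tr}Q.$$
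Recall also that a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

**Lemma 5.4.** *Let $X$ be tame. Let $E_t$ be adapted and symmetric, with $\|E_t\|_F\lesssim K^2$ and $\|E_t-E_s\|\lesssim K^2\|X_t-X_s\|_F/\sqrt N$. Then $\mathbb E\int|\langle E,Q\rangle|\,dt=o(N)$.*

*Proof.* Start a new block whenever $X$ has moved by $\sqrt{\eta N}$. The expected number of blocks is $O(K/\eta)$. Freezing $E$ on each block costs $O(K^2\sqrt\eta N)$ in total.

On a block starting at $t_i$, the conditional mean of $\int Q$ is at most $\Gamma_{t_i}$. So the block contributes at most $\|E_{t_i}\|_F\|\Gamma_{t_i}\|_F\lesssim K^2\sqrt{KN}$. With $\eta=KN^{-1/3}$, the total is $O(K^{5/2}N^{5/6})=o(N)$. ∎

Write $\simeq$ when two differentials differ by a term of expected total variation $o(N)$. Let $F,F'$ be tame and symmetric, with operator norm $O(K)$ and trace $O(N)$. Lemma 5.4 applies to both error matrices of Lemma 3.2. For the continuity hypothesis, note that $|\langle v,\mathcal W(F,F')v\rangle|\lesssim\|F\|_F\|F'\|/\sqrt N$ for unit $v$. Hence
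$$\langle\mathsf U[F],Q\rangle dt\simeq0,\qquad\operatorname{Tr}(F\,dA\,F'\,dA)\simeq N\xi'''(\hat q)\operatorname{tr}F\operatorname{tr}F'\,dq.\tag{12}$$
Taking $E=vv^\top/N$ shows that the martingale $N^{-1}\int\langle v,dm\rangle$ is uniformly $o(1)$ in $L^2$ for $v=m$, $m-m_s$ or $\mathsf T[F]$. Therefore
$$1-\operatorname{tr}\Gamma=\hat q=q+o(1),\qquad|m_t-m_s|^2/N=q(t)-q(s)+o(1),\tag{13}$$
uniformly in $t$, for each stopping time $s$. In particular, the final clock value tends to $1$ and the final value of $\operatorname{tr}\Gamma$ tends to $0$. We have also verified the conditions following (7).

### 5.2 Rigidity of the covariance process

Put $d\tilde M=\Gamma^{-1/2}dM\,\Gamma^{-1/2}$ and $d\tilde A=\Gamma^{1/2}\mathsf T[dm]\,\Gamma^{1/2}$.

**Proposition 5.5.** $\mathbb E\int\|d\tilde M-d\tilde A\|_F^2=o(N)$.

*Proof.* We compare entropy with $\log\det\Gamma$, in the spirit of [Eld20]. Let
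$$\mathcal F=H(m)+\tfrac12\langle A,\Gamma\rangle-\mathbb E_{\mu_t}H+\mathrm{KL}(\mu_t\|\rho)+\tfrac12\log\det\Gamma+\tfrac N4\int_q^1(1-u)^2\xi'''(u)\,du.$$
Note that $\mathrm{KL}(\mu_t\|\rho)-\mathbb E_{\mu_t}H=\mathrm{KL}(\mu_t\|\mu)-\log Z$. At $q=0$, the last term of $\mathcal F$ is $N\xi(1)/2$. Since $|m_0|=O(1)$ and $\log\det\Gamma_0\le0$, Fact 3.1 gives $\mathcal F_0\le o(N)$.

In the drift of $\mathcal F$, the terms $\frac12\langle A,Q\rangle$ cancel, as do the terms $\frac12\operatorname{Tr}(\Gamma S)$. What remains is
$$\tfrac12\langle d\tilde A,d\tilde M\rangle-\tfrac14\|d\tilde M\|_F^2+\tfrac14\langle\mathsf U[\Gamma],Q\rangle dt-\tfrac N4(1-q)^2d\xi''(q)\simeq-\tfrac14\|d\tilde M-d\tilde A\|_F^2,$$
by (12) and (13). It suffices to bound $\mathcal F$ from below.

The first three terms of $\mathcal F$ sum to $O(\operatorname{Tr}\Gamma)$, because $\|A\|=O(1)$. Let $a$ be the least eigenvalue of $\Gamma$. Multiply $\sigma\sim\mu_t$ by an independent uniform variable on $[1,1+\sqrt a/N]$. The result has covariance at most $(1+4/N)\Gamma$ and differential entropy at least
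$$\tfrac N2\log(2\pi e)-\mathrm{KL}(\mu_t\|\rho)+\tfrac12\log a-O(\log N).$$
Gaussians maximize entropy, so $\mathrm{KL}(\mu_t\|\rho)+\frac12\log\det\Gamma\ge\frac12\log a-O(\log N)$.

The log-density of $\mu_t$ is $L_t$-Lipschitz, with $L_t=C(\sqrt N(1+\|\Sigma_t\|)+|y_t|)$. Decompose $\mu_t$ into its restrictions to randomly centered caps of radius $1/L_t$. Each restriction is uniform up to a constant factor, so $a\ge(NL_t)^{-O(1)}$. Thus
$$\mathcal F\ge-O\big(\operatorname{Tr}\Gamma+\sqrt N+\log(1+|y|)\big).$$
Since $\mathbb E\sup_t\log(1+|y_t|)=O(\sqrt N)$, we may localize the martingale terms and pass to the limit. At the final time, the right side has mean $-o(N)$. ∎

By (12), $\mathbb E\int\|d\tilde A\|_F^2=O(N)$. By Cauchy–Schwarz, we may therefore replace $d\tilde M$ by $d\tilde A$, up to $\simeq$, in any expression $\operatorname{Tr}(F\,d\tilde M\,F'\,d\tilde M)$ or $\operatorname{Tr}(F\,d\tilde M\,F'\,d\tilde A)$ with $\|F\|,\|F'\|=O(1)$.

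*Proof of Lemma 5.2.* The process $\operatorname{Tr}\log(I+z\Gamma)$ is nonnegative and starts below $zN$. Its drift is at most
$$-\tfrac12\operatorname{Tr}\big[(z\Gamma R\,d\tilde M)^2\big]\simeq-\tfrac N2h^2\,d\xi''.$$
Hence $\mathbb E\int h^2\,d\xi''\le2z+o(1)$.

By concavity, $\operatorname{tr}V$ is a supermartingale. Suppose $h$ first reaches $\varepsilon$ at clock value $q^\sharp$. By (13), its conditional mean remains at least $\varepsilon/2$ on $[q^\sharp+\varepsilon/4,q^\sharp+\varepsilon/2]$, up to an $o(1)$ error in $L^1$. On this interval $\xi'''\ge\xi'''(\varepsilon/4)$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma 5.3.* Let $\Delta$ denote increments since the time $t_0$ at which $q=q_0$. Set
$$\Lambda=V_{t_0}^{-1}+\Delta\Sigma+\Delta\lambda-\Delta A,\qquad C=\Lambda^{-1}.$$
Stop if $|\Delta m|^2$ reaches $2(q_1-q_0)N$, which has probability $o(1)$ by (13). Then $\|\Delta\lambda-\Delta A\|\le z/2$, so $\|C\|\le2/z$. The matrix $(V_{t_0}^{-1}+\Delta\Sigma)^{-1}$ is bounded and monotone, hence tame. So $C$ is tame as well.

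Consider $\mathcal B=\operatorname{Tr}(\Lambda V)-\log\det(\Lambda V)-N\ge0$, which vanishes at $t_0$. Put $O=(\Lambda^{1/2}V\Lambda^{1/2})^{1/2}$. Then $V-C=C^{1/2}(O+I)(O-I)C^{1/2}$ and $\|O-I\|_F^2\le\mathcal B$. By Cauchy–Schwarz,
$$(\operatorname{tr}|V-C|)^2\lesssim\mathcal B/N.\tag{14}$$

Itô's formula gives $dV=R\,dM\,R-VSV\,dt-J$, where $J=zR\,dM\,R\,dM\,R$. The terms containing $S$ in the drift of $\mathcal B$ sum to $-\operatorname{Tr}[S(V-C)\Lambda(V-C)]\,dt\le0$. Apart from negligible $\mathsf U$-terms, the others are
$$\operatorname{Tr}(V-C)\,d\lambda-\operatorname{Tr}(dA\,R\,dM\,R)-\operatorname{Tr}(\Lambda J)+\operatorname{Tr}(V^{-1}J)+\tfrac12\operatorname{Tr}\big[(R\,d\tilde M)^2\big]+\tfrac12\operatorname{Tr}\big[(C\,dA)^2\big].$$
Although $\Lambda$ may be very large, completing a square gives
$$\operatorname{Tr}(\Lambda J)\ge2\operatorname{Tr}(R\,dM\,z\Gamma R\,dA)-\operatorname{Tr}(C\,dA\,z\Gamma^2R\,dA).$$
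Every remaining occurrence of $d\tilde M$ has coefficients $R$ or $z\Gamma R$, so we may substitute $d\tilde A$ and apply (12). Write $\nu=\operatorname{tr}V$ and $c=\operatorname{tr}C$, and recall that $1-q=\nu+h+o(1)$. Up to $\simeq$, the drift is at most $N\,d\xi''$ times
$$(\nu-c)(\nu+h)-\nu^2-(2\nu-c)h+\nu h+\tfrac12\nu^2+\tfrac12c^2=\tfrac12(\nu-c)^2.$$
By (14) and Grönwall's inequality in the clock $q$, we get $\mathbb E\mathcal B=o(N)$. Thus $V$ and $C$ have asymptotically the same spectral law at $q_1$.

Finally, $C\preceq(V_{t_0}^{-1}+\Delta\lambda-\Delta A)^{-1}$. Apply (7), first truncating $V_{t_0}^{-1}$ at a large constant and then letting that constant grow. ∎

## 6 Attaining the threshold

**Theorem 6.1.** *Let $p\ge3$ and $\beta<\beta_*$. There are constants $c,C>0$ and an adaptive localization with $cI\preceq S_t\preceq CI$ such that*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\Pr\Big[\sup_{t\ge0}\|\Gamma_t\|>K\Big]=0,$$
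*where the probability is over $G$ and the observations.*

### 6.1 The filter

Let $\mathcal G$ be the $\beta2^p\sqrt N$-neighborhood of $\mathcal G_0$. Choose $L$ larger than $1+2\|A\|+2|\lambda(q)|$ whenever $\operatorname{dist}(G,\mathcal G)\le\sqrt N$, $|m|\le2\sqrt N$ and $0\le q\le2$. Apply Lemma 4.4 with this $L$ and a large fixed $n$. Replace each $f_k$ by a smooth function slightly above it.

In this section, $m$ denotes an *estimate* of the mean. Starting from $m=0$, $\Sigma=0$ and $q=0$, define
$$\Lambda=\Sigma+\lambda(q)-A(m),\qquad C=\Lambda^{-1},\qquad Q=CSC,$$
$$dm=C(dy-Sm\,dt),\qquad dq=\operatorname{tr}Q\,dt.$$
Take $S_t=f_k(\Lambda_k)$ for $t\in[k,k+1)$ and $k<\ell$, and $S_t=I$ for $t\ge\ell$.

Let $\kappa=\lambda+\frac12(1-q)^2\xi'''$. We monitor a TAP residual and a scalar error:
$$v=y-(\Sigma+\kappa(q))m+\nabla H(m)+\tfrac12\mathsf T[C],\qquad\gamma=|\hat q-q|+|\operatorname{tr}C-(1-q)|.$$
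For a large constant $K_0$, let $\tau$ be the first time that
$$\mathcal Y_t=|v|+\sqrt N\gamma+\sqrt N\Big(\frac{\|\Lambda\|}{1+t}+(1+t)\|C\|-K_0\Big)_++\operatorname{dist}(G,\mathcal G)$$
is at least $\sqrt N$. After $\tau$, use $S=I$. Before $\tau$, we have $q\le2$, $\hat q\le3$, $\|C\|\lesssim(1+t)^{-1}$ and $\|Q\|\lesssim(1+t)^{-2}$.

We compare two laws of $(G,y)$.

- Under $\mathsf P$, draw $x\sim\mathcal N(0,I)$ and set $G=G^\circ+\beta N^{-(p-1)/2}x^{\otimes p}$, with $G^\circ$ standard Gaussian. Generate $y$ by (1).
- Under $\mathsf Q$, draw $G$ standard Gaussian and set $dy=Sm\,dt+S^{1/2}dB$ until $\tau$. Afterwards, continue with the conditional law under $\mathsf P$.

On the exponentially unlikely event $\operatorname{dist}(G,\mathcal G)\ge\sqrt N$, we redefine $\mathsf Q$ to equal $\mathsf P$, and renormalize on its complement.

Under both laws, identify $x$ with $\lim y_t/t$. On $\{\tau=\infty\}$, the vector $y-\Sigma m$ stays bounded, so $m_\infty=x$. Set
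$$Y=1+\min\Big\{\sqrt N,\ \sup_{t\le\tau}\Big[\mathcal Y_t+\big((1+t)^{1/4}|x-m_t|-K_0\sqrt N\big)_+\Big]\Big\},$$
$$E_0=\tfrac12\big(\mathsf U[C]+\mathcal W(C,C)-\xi'''(\hat q)(\operatorname{tr}C)^2I\big),\qquad\Theta=\tfrac12\int_0^\tau\langle E_0,Q\rangle\,dt.$$
Lemma 3.2 gives $\|E_0\|_F=O(1)$, and hence $|\Theta|=O(\sqrt N)$.

**Lemma 6.2.** *The laws $\mathsf P$ and $\mathsf Q$ are equivalent, and $W:=\log\frac{d\mathsf P}{d\mathsf Q}=\mathcal M+\Theta+O(Y^2)$. Here $\mathcal M$ is the terminal value of a centered continuous $\mathsf Q$-martingale with quadratic variation $[\mathcal M]=O(Y^2)$.*

**Lemma 6.3.** $\mathbb E_{\mathsf Q}Y^2=O(1)$.

All these quantities are functions of $\omega=(x,G^\circ,B)$, the input of $\mathsf P$. Realize $(x,G^\circ)$ as the increment of a Brownian motion on $[-1,0]$, so that $\mathsf P$ becomes a Wiener measure.

**Lemma 6.4.** *Let $\omega=\omega^\circ+\int u$ and $\omega'=\omega^\circ+\int u'$, where $\omega^\circ$ is Brownian and $u,u'$ are adapted and square integrable. Then*
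$$\mathbb EY(\omega')^2+\mathbb E|\Theta(\omega)-\Theta(\omega')|\lesssim\mathbb EY(\omega)^2+N\Pr\Big[\int|u|^2\ge N\Big]+\mathbb E\int|u-u'|^2.$$

We prove these lemmas in Section 6.3, after deducing the theorem.

### 6.2 From relative entropy to covariance

We use Föllmer's representation of entropy [Leh13]. The law of $\omega^\circ+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure. Every law of finite relative entropy has such a representation with equality, and its log-density is then $\int\langle u,d\omega^\circ\rangle+\frac12\int|u|^2$.

**Proposition 6.5.** *If $\mathrm{KL}(\mathsf P'\|\mathsf P)=O(1)$, then $\mathrm{KL}(\mathsf P'\|\mathsf Q)+\mathbb E_{\mathsf P'}Y^2=O(1)$.*

*Proof.* For $\theta=1,2$, we have $\mathbb E_{\mathsf Q}e^{\theta\mathcal M-\theta^2[\mathcal M]/2}\le1$. By Lemma 6.2, there is a constant $c_1$ such that
$$\mathbb E_{\mathsf P}\,e^{-\Theta-c_1Y^2}\le1,\qquad\mathbb E_{\mathsf P}\,e^{W-2\Theta-c_1Y^2}\le1.\tag{15}$$
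Put $\mathcal K=\mathrm{KL}(\mathsf Q\|\mathsf P)$. Lemmas 6.2 and 6.3 give $\mathcal K\le-\mathbb E_{\mathsf Q}\Theta+O(1)$ and $\mathbb E_{\mathsf Q}W^2=O(N)$. In particular, $\mathbb E_{\mathsf Q}\Theta\le O(1)$.

Represent $\mathsf Q$ by its Föllmer drift $u$. Since $-W=\int\langle u,d\omega^\circ\rangle+\frac12\int|u|^2$, we have $\mathbb E(\int|u|^2)^2=O(N)$. Hence $N\Pr[\int|u|^2\ge N]=O(1)$.

Let $\mathsf Q_s$ be the law of $\omega^\circ+(1-s)\int u$. The entropy inequality, (15) and Lemma 6.4 give
$$(1-s)^2\mathcal K\ge\mathrm{KL}(\mathsf Q_s\|\mathsf P)\ge-\mathbb E_{\mathsf Q_s}[\Theta+c_1Y^2]\ge\mathcal K-O(1+s^2\mathcal K).$$
Choosing a small constant $s$ yields $\mathcal K=O(1)$.

Now apply Lemma 6.4 from $\mathsf Q$ to $\mathsf P$, and then from $\mathsf P$ to $\mathsf P'$. This gives $\mathbb E_{\mathsf P'}Y^2=O(1)$ and $\mathbb E_{\mathsf P'}\Theta\le O(1)$. The second bound in (15) then gives $\mathbb E_{\mathsf P'}W\le O(1)$. Finally, $\mathrm{KL}(\mathsf P'\|\mathsf Q)=\mathrm{KL}(\mathsf P'\|\mathsf P)+\mathbb E_{\mathsf P'}W$. ∎

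*Proof of Theorem 6.1.* Write $x=r\sigma$ with $|\sigma|=\sqrt N$. Obtain $\mathsf P'$ from $\mathsf P$ by conditioning on $r\in[1-N^{-1/2},1]$ and planting $\sigma^{\otimes p}$ in place of $x^{\otimes p}$. The conditioning event has probability $\Omega(1)$, and the two spikes differ by $O(1)$. So $\mathrm{KL}(\mathsf P'\|\mathsf P)=O(1)$.

Work under $\mathsf P'$. Then $G$ has the planted law of Fact 3.1. Given $r$, the process $ry$ is an adaptive localization of $\mu$ with matrices $r^2S_t$. Let $\Gamma_t$ be its posterior covariance.

Put $\bar x_t=\mathbb E[x\mid G,y_{[0,t]}]$ and $\bar x_t^r=\mathbb E[x\mid G,y_{[0,t]},r]$. Girsanov's formula and Proposition 6.5 give
$$\mathbb E\int_0^\tau|S^{1/2}(\bar x-m)|^2\le2\,\mathrm{KL}(\mathsf P'\|\mathsf Q)=O(1).$$
Since $r$ is independent of $(G,\sigma)$, the same formula gives
$$\mathbb E\int_0^t|S^{1/2}(\bar x^r-\bar x)|^2=2I(r;y_{[0,t]}\mid G)\le2I(r;y_{[0,t]}\mid G,\sigma)\lesssim\log(2+t).$$
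The last step uses that, given $\sigma$, the mean squared error in estimating $r$ at time $s$ is $O(1/(N(1+s)))$. Summing over dyadic intervals, we see that
$$\Xi=Y^2+\int_0^\tau(1+s)^{-1/2}|S^{1/2}(\bar x^r-m)|^2\,ds$$
has bounded mean.

For $t<\tau$, and a Brownian motion $B'$ in the filtration generated by $(G,y,r)$,
$$x-m_t=x-m_\tau+\int_t^\tau CS(\bar x^r-m)\,ds+\int_t^\tau CS^{1/2}dB'.$$
Here $|x-m_\tau|\lesssim Y$. The first integral has squared norm $O(\Xi)$, by Cauchy–Schwarz. The second has bounded variance in every direction. Hence
$$\|\Gamma_t\|\lesssim\mathbb E[\Xi\mid G,y_{[0,t]},r].$$
This also holds for $t\ge\tau$, since then $Y^2\ge N$.

Fix a value of $r$ with $\mathbb E[\Xi\mid r]=O(1)$. Doob's inequality shows that $\sup_t\|\Gamma_t\|$ is bounded in probability under the planted law. Since $\beta<\beta_*<\beta_c$, contiguity completes the proof. ∎

### 6.3 Estimates for the filter

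*Proof of Lemma 6.2.* Define $\chi$ by $\chi(0)=0$ and $2\chi'=q\kappa'+(1-q)\lambda'$. Let
$$\Phi=H(m)+\langle y,m\rangle-\tfrac12\langle m,(\Sigma+\kappa(q))m\rangle-\tfrac12\log\det\Lambda+N\chi(q).$$
Then $\Phi_0=0$, $\nabla_m\Phi=v$ and $\nabla_m^2\Phi=-\Lambda+E$, where
$$E=E_0+\tfrac12\big[\xi'''(\hat q)(\operatorname{tr}C)^2-\xi'''(q)(1-q)^2\big]I.$$
Set $\mathcal L_t=\int_0^t\langle m,dy\rangle-\frac12\int_0^t\langle m,Sm\rangle$. Itô's formula gives
$$d\Phi=d\mathcal L+\langle v,dm\rangle+\varrho\,dt,\qquad\varrho=\tfrac12\langle E,Q\rangle+\operatorname{tr}Q\;\partial_q\Phi.$$
Using $\kappa'=\frac12(1-q)^2\xi''''$ and $\lambda'=(1-q)\xi'''$, we find
$$\varrho=\tfrac12\langle E_0,Q\rangle+\mathcal R\operatorname{Tr}Q.\tag{16}$$
Here $\mathcal R=O(\gamma^2)$ is the remainder after linearizing $(a,b)\mapsto\frac14\xi'''(a)b^2$ at $(q,1-q)$, evaluated at $(\hat q,\operatorname{tr}C)$. With $\mathcal M=\int_0^\tau\langle v,dm\rangle$, it follows that
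$$(\Phi-\mathcal L)_\tau=\mathcal M+\Theta+O(Y^2).$$

Take as reference law a standard Gaussian $G$ with driftless observations. Up to $\tau$, the density of $\mathsf Q$ is $(1+o(1))e^{\mathcal L_t}$, and that of $\mathsf P$ is
$$\mathcal Z_t=\mathbb E_{x\sim\mathcal N(0,I)}\exp\Big(H(x)-\tfrac N2\xi(|x|^2/N)+\langle y_t,x\rangle-\tfrac12\langle x,\Sigma_tx\rangle\Big).$$
It remains to show that $\log\mathcal Z-\Phi=O(Y^2)$ at time $\tau$.

Suppose $\tau<\infty$, so that $Y^2\ge N$. Since $|y-\Sigma m|\lesssim\sqrt N$, the integral without its first two exponent terms equals $e^{\Phi+O(N)}$. The sum of those two terms is at most $O(N)$ everywhere, and has mean $O(N)$ under the tilted Gaussian. Jensen's inequality gives the claim.

Suppose $\tau=\infty$. Substitute $x=m+\Sigma^{-1/2}u$ and let $t\to\infty$. Since $y-\Sigma m$ is bounded, dominated convergence gives
$$\log\mathcal Z_t-\Phi_t\to N\big[\tfrac12(\kappa(q)\hat q-\xi(\hat q)-\hat q)-\chi(q)\big]_{t=\infty}.$$
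We have $\kappa(1)=1+\xi'(1)$ and, integrating by parts, $2\chi(1)=\xi'(1)-\xi(1)$. So the bracket and its gradient vanish at $(\hat q,q)=(1,1)$. As $\operatorname{tr}C\to0$, the limit is $O(N\gamma_\infty^2)$.

These limits are finite almost surely under both laws. Under $\mathsf P$, convergence of $\mathcal M$ uses $|x-m_t|=O(t^{-1/3})$ for fixed $N$, which follows from boundedness of $y-\Sigma m$. Hence the laws are equivalent. ∎

*Proof of Lemma 6.3.* Work under $\mathsf Q$ before $\tau$, where $m$ is a martingale.

**Residuals.** With $S$ and $Q$ held fixed, $\nabla_m\operatorname{Tr}(CS)=-\nabla_m\langle\Lambda,Q\rangle$ at $Q=CSC$. Itô's formula therefore gives
$$dv=E\,dm+\nabla_m\varrho\,dt.$$
By (16) and Lemma 3.2, $\|E\|_F\lesssim1+\sqrt N\gamma$ and $|\nabla_m\varrho|\lesssim(1+\sqrt N\gamma)\|Q\|$.

Next, $d(\hat q-q)=2\langle m,dm\rangle/N$. The process $\operatorname{tr}C+q$ has martingale part $\langle\mathsf T[C^2],dm\rangle/N$ and drift
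$$\tfrac1N\big\langle\mathcal W(C^2,C)+\tfrac12\mathsf U[C^2],Q\big\rangle-\lambda'(q)\operatorname{tr}C^2\operatorname{tr}Q=O(\gamma+N^{-1/2})\|Q\|.$$
Initially $\gamma=0$ and $\mathbb E|v|^2=\frac14\mathbb E|\mathsf T[I]|^2=O(1)$. Since $\|Q\|$ is integrable, the Doob and Grönwall inequalities give
$$\mathbb E\sup_{t\le\tau}(|v|^2+N\gamma^2)=O(1).$$
It remains to show that the other terms of $Y$ vanish outside an event of probability $O(1/N)$.

**The spectrum.** Below, $o(1)$ denotes an error that can be made arbitrarily small, outside such an event, by refining the smoothing and taking $N$ large. The martingales in (7) have variance $O(1/N)$, and the error drifts are $O(N^{-1/2})$. So the conditions following (7) hold.

We claim inductively that $\Lambda_k\succeq3w/4$, that $q(k)=q_k+o(1)$, and that $\Lambda_k$ has spectral law $\hat X_k+o(1)$. Assume this at $k$. Then $\operatorname{tr}S=O(1/n)$ on $[k,k+1)$. While $\Lambda\succeq w/2$, both $q(t)-q(k)$ and $|m_t-m_k|^2/N$ are $O(1/n)$, with constants independent of $n$.

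For large $n$, the matrix $\lambda-A$ therefore moves by less than $w/4$. Thus $\Lambda\succeq w/2$ throughout the step. Since $\Lambda_k+S\succeq w$, we also get $\Lambda_{k+1}\succeq3w/4$.

Let $\varphi$ be the transform of $\hat X_k+f_k(\hat X_k)$. By (7), (5) and $\gamma=o(1)$, the value $q=q(k+1)$ solves
$$1-q=\varphi\big(\xi'(q)-\xi'(q_k)-(q-q_k)\xi''(q_k)\big)+o(1).$$
The right side has derivative $O(1/n)$ in the relevant range. By (9), $q_{k+1}$ solves the exact equation. So $q(k+1)=q_{k+1}+o(1)$, and (7) completes the induction.

For $t\ge\ell$, the bound $\hat w_{\ell-1}\ge L$ gives $\Lambda_t\succeq1+t-\ell$. So the norm term in $\mathcal Y$ vanishes for large $K_0$, and $\tau=\infty$.

**The tail.** For $t\ge t_j=2^j-1$, the quantity $|m_t-m_{t_j}|^2$ is $O(N2^{-j})$ plus a martingale of variance $O(N4^{-j})$. That martingale ever exceeds $N2^{-j/2}$ with probability $O(2^{-j}/N)$. Summing over $j$ and using $x=m_\infty$ controls the last term of $Y$. ∎

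*Proof of Lemma 6.4.* Put $e=x-m$ and $a=y-\Sigma m$. Then
$$-de=dm=CSe\,dt+CS^{1/2}dB,\qquad da=(\lambda-A)\,dm.$$
Let $\Delta$ denote the difference between the two solutions. Stop when the expression inside the supremum defining $Y$ reaches $\sqrt N$ for either solution, or when $\int|u|^2$ reaches $N$. Define
$$D_t=|\Delta x|+|\Delta G^\circ|+\sup_{s\le t}\Big[(1+s)^{1/4}|\Delta e|+|\Delta a|+\sqrt N\big(\|\Delta\Sigma\|+|\Delta q|\big)\Big].$$
Smooth functions on a compact interval are Lipschitz in operator norm, uniformly in the dimension. So before stopping, Lemma 3.2 gives
$$\|\Delta(\lambda-A)\|\lesssim\frac D{\sqrt N},\qquad\|\Delta S\|+\|\Delta(CS)\|+\|\Delta(CS^{1/2})\|+\|\Delta Q\|\lesssim\frac D{\sqrt N(1+t)^2}.$$
We also have $\|CS-(1+t)^{-1}I\|\lesssim(1+t)^{-2}$ and $|e|\lesssim\sqrt N(1+t)^{-1/4}$.

Integrate the equations for $\Delta a$, $\Delta\Sigma$, $\Delta q$ and $(1+t)\Delta e$, dividing the last by $(1+t)^{3/4}$. This yields
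$$D_t\lesssim|\Delta x|+|\Delta G^\circ|+\|u-u'\|_{L^2}+\int_0^tD_s\Big[(1+s)^{-5/4}+\frac{|u_s|}{\sqrt N(1+s)}\Big]ds+\sup_{s\le t}|\mathcal N_s|,$$
where $\mathcal N$ is a martingale with quadratic variation $O(\int D_s^2(1+s)^{-2}ds)$. Square this and use $\int|u|^2\le N$. The Doob and Grönwall inequalities give $\mathbb ED_\infty^2\lesssim\mathbb E\int|u-u'|^2$.

Up to the stopping time, the expressions defining $Y$ differ by $O(D)$. So do the integrals defining $\Theta$, because $\|\Delta E_0\|_F\lesssim D/\sqrt N$. If either expression causes the stop, including at time zero, then $\sqrt N\lesssim Y(\omega)+D$. Since $Y$ and $|\Theta|$ are always $O(\sqrt N)$, in every case
$$Y(\omega')+|\Delta\Theta|\lesssim Y(\omega)+D_\infty+\sqrt N\,\mathbf 1\Big\{\int|u|^2\ge N\Big\}.$$
Squaring and using $Y\ge1$ proves the lemma. ∎

## References

- [AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. arXiv:2407.16104.
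- [Bia97] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- [DHMR26] H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- [DLSS26a] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Potential Hessian Ascent III: sampling the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2605.03718.
- [DLSS26b] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Weak Poincaré inequalities via approximate stochastic localization. arXiv:2607.08160.
- [EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
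- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- [GDKZ23] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: a spin-glass perspective. arXiv:2308.14085.
- [HMP24] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.
- [HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- [Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
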